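# LOWER BOUNDS FOR A SEQUENTIAL REGRESSION ESTIMATE: ASYMMETRIC KERNELS AND THE HÖLDER EXPONENT ONE HALF

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $R^p\times R$. Suppose that $X$ has a probability density function (*pdf*) $f$ and that $E|Y|<\infty$, and put $m(x)=E(Y\mid X=x)$. The kernel $k$ will be a *pdf* on $R^p$ such that

$$k\ \text{is infinitely differentiable and has compact support, and}\tag{1.1}$$

$$\int u\,k(u)\,du=0.\tag{1.2}$$

It need not be even. Write $k_a(u)=a^{-p}k(u/a)$. The bandwidths $a_1\ge a_2\ge\cdots>0$ are nonrandom, tend to zero, and satisfy

$$na_n^p\to\infty,\quad\text{and}\tag{1.3}$$

$$\frac1n\sum_{j=1}^n\Big(\frac{a_n}{a_j}\Big)^p\to\alpha\quad\text{for some }\alpha .\tag{1.4}$$

Ahmad and Lin (1976), from whom Conditions (1.2)–(1.4) are taken, introduced the sequential estimate

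$$\hat m(x)=\sum_{j=1}^nY_jk_{a_j}(x-X_j)\Big/\sum_{j=1}^nk_{a_j}(x-X_j),\tag{1.5}$$

where $0/0=0$. Replacing every $a_j$ by $a_n$ gives the estimate $m_n$ of Nadaraya (1964) and Watson (1964). We measure the error on the cube $B=[0,1]^p$ by

$$R_n=E\int_B|\hat m(x)-m(x)|\,dx .$$

The asymptotic normality theorem of Ahmad and Lin assumes (1.2), two derivatives of $f$ and $fm$, and $na_n^{p+4}\to0$. The rates that it yields are therefore slower than $n^{-2/(p+4)}$. Later work includes $L_1$ consistency without smoothness (Devroye and Wagner (1980)) and error expansions for smooth $f$ and $m$; see Wand (1990) for $m_n$, and Slaoui (2016) and Kong and Xia (2019) for sequential estimates. These expansions show that $n^{-2/(p+4)}$ cannot be improved when the leading bias coefficient is nonzero. That coefficient involves only the second moments of $k$, so it does not distinguish an even kernel from one which merely satisfies (1.2).

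For the kernel density estimate on the line, Devroye and Penrod (1984) proved a lower bound of order $n^{-2/5}$ which holds for every density and all large $n$; see also Devroye (1988). Li, Zhang and Lin (2024) obtained a bound at each fixed smooth nonzero target for kernel ridge regression. Unlike minimax bounds, such results limit the performance of an estimate even in the most favorable case.

We ask for bounds of this kind for (1.5). Some restriction on $m$ is needed, because a linear function is estimated essentially without bias where $f$ is constant. We assume that

$$0<\inf_Bf\le\sup_Bf<\infty,\qquad \inf_{x\in B}E(|Y-m(X)|\mid X=x)>0,\tag{1.6}$$

and that $m$ has a peak, in the sense that

$$m\ \text{is continuous on }B\ \text{ and }\ \max_Bm>\max_{\partial B}m .\tag{1.7}$$

Section 2 proves two bounds under (1.1)–(1.4), (1.6) and (1.7). If $k$ is even, or if $f$ is Hölder continuous of order $1/2$ on $B$, then

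$$\liminf_{n\to\infty}n^{2/(p+4)}R_n>0.$$

If $f$ is only Hölder continuous of order $s$, where $0<s<1/2$, then

$$R_n/r_n(s)\to\infty,\qquad\text{where}\quad r_n(s)=n^{-1/2}(\log n)^{p/(2-4s)}.\tag{1.8}$$

Although (1.8) is almost a parametric bound, Section 3 shows that it is sharp whenever

$$k\ \text{is not even and, in case }p=1,\ \int u^3k(u)\,du=0.\tag{1.9}$$

More precisely, for every such kernel and every $\omega_n\to\infty$, there are a distribution and bandwidths satisfying the hypotheses of (1.8) for which $R_n=o(\omega_nr_n(s))$ *along a subsequence*. Thus, for $p\ge2$ and any asymmetric kernel satisfying (1.1) and (1.2), the best exponent attainable along a subsequence jumps from $2/(p+4)$ to $1/2$ as the Hölder exponent of the design falls below $1/2$. All these statements hold for $m_n$ as well. We know of no earlier result in which an even kernel and a kernel with mean zero lead to different best rates.

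Both sections treat normalized kernel smoothing as a Markov operator, as in Coifman and Lafon (2006). The chain is reversible when $k$ is even. Otherwise a small ripple in $f$ can give it a net drift, an effect known in physics as a ratchet (Reimann (2002)). We use this drift to trap the chain, computing it with the two-scale correctors of Bensoussan, Lions and Papanicolaou (1978). The lower bounds combine the frequency splitting of products due to Bony (1981) with a nonlocal form of the level set method of Talenti (1976).

We shall need the following form of Karamata's theorem (Bingham, Goldie and Teugels (1987), Theorems 1.5.11 and 1.6.1). The value $\alpha=0$ cannot occur, since it would make $\sum_{j\le n}a_j^{-p}$ grow faster than every power of $n$, contrary to (1.3).

LEMMA A. *Under (1.3), Condition (1.4) holds if and only if there is an index $\gamma\ge0$ such that $a_{[tn]}/a_n\to t^{-\gamma}$ for all $t>0$. In that case $n^{-1}\sum_{j\le n}a_j^r\sim a_n^r/(1-r\gamma)$ whenever $r\gamma<1$.*

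Conditions (1.1)–(1.4) are in force throughout. We write $a=a_n$, $|A|$ for Lebesgue measure, and $\mathcal FG(\xi)=\int e^{-i\xi\cdot x}G(x)\,dx$. The letters $c,C$ denote positive constants independent of $n$, and inequalities are asserted for all large $n$. To obtain the proofs for $m_n$, read $a_n$ for every $a_j$ with $j\le n$, and put $\gamma=0$, $\alpha=1$. Condition (1.4) is then not needed.

## 2. Lower bounds for the error of the regression estimate.

This section proves the two lower bounds (Theorem 1). Lemmas 1–3 concern the bias, and Lemma 4 relates it to $R_n$. Put

$$\zeta_j=n^{-1}k_{a_j}(x-X_j),\qquad \hat f(x)=\sum_{j=1}^n\zeta_j,\qquad K=\frac1n\sum_{j=1}^nk_{a_j},$$

$$N(x)=\sum_{j=1}^n\zeta_j[Y_j-m(x)]=\hat f(x)[\hat m(x)-m(x)].$$

The bias will be measured by

$$b_n(x)=EN(x)=\int K(x-y)f(y)[m(y)-m(x)]\,dy.\tag{2.1}$$

In Lemmas 1–3 we assume that

$$\frac1n\sum_{j=1}^na_j^3\le Ca^3.\tag{2.2}$$

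We also fix a function $F$ on $R^p$ which lies between two positive constants and equals 1 outside a compact set. Two cases are considered.

(a) $F$ is Hölder continuous of order $s\in(0,1/2]$. We then put $\eta=a^{2s}$.

(b) $k$ is even. We then put $\eta=a$.

Write $K^-(x)=K(-x)$ and, for bounded $G$ of compact support,

$$\mathcal LG(x)=\int K(x-y)F(y)[G(y)-G(x)]\,dy,\tag{2.3}$$

$$W_\nu(G)=\iint K(x-y)|G(y)-G(x)|^\nu\,dx\,dy,\qquad \nu=1,2.$$

LEMMA 1. *For all such $G$, all $h\in R^p$ and all bounded Borel sets $A$,*

$$\int|G(x+h)-G(x)|\,dx\le C(1+\|h\|/a)\,W_1(G),\tag{2.4}$$

$$|A|\le C(1+|A|^{1/p}/a)\,W_1(1_A).\tag{2.5}$$

PROOF. By (2.2), half the mass of $K$ lies in a ball of radius $Ca$. Hence $K*K^-(0)=\int K^2\ge ca^{-p}$. Since $\|\nabla K\|\le Ca^{-p-1}$, it follows that $K*K^-\ge ca^{-p}$ on a ball $\|h\|\le c_1a$.

Let $\omega(h)$ be the left side of (2.4). It is even and subadditive, so $\int\omega\,(K*K^-)\le2W_1(G)$. The average of $\omega$ over that ball is therefore at most $CW_1(G)$. Averaging $\omega(h)\le\omega(h')+\omega(h-h')$ over $\|h'\|\le c_1a/2$ gives $\omega(h)\le CW_1(G)$ for $\|h\|\le c_1a/2$. Subadditivity now yields (2.4).

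Since $\int|A\cap(A+h)|\,dh=|A|^2$, some $h$ with $\|h\|\le C|A|^{1/p}$ satisfies $|A\cap(A+h)|\le|A|/2$. With this $h$ and $G=1_A$, (2.4) gives (2.5). $\square$

The next lemma constructs an almost invariant weight for $\mathcal L$. Its error is quadratic in the oscillation of $F$, which is the origin of the exponent $1/2$.

LEMMA 2. *There is a function $g=g_n$ with $c\le g\le C$ such that, for all bounded $G$ of compact support,*

$$\Big|\int g\,\mathcal LG\Big|\le C\eta\,W_1(G).$$

PROOF. For any bounded $g$,

$$\int g\,\mathcal LG=\int G\,[F\,(K^-*g)-g\,(K*F)].\tag{2.6}$$

In case (b) this vanishes for $g=F$.

Consider case (a). Put $\Psi=1-\mathcal FK$ and $\rho(\lambda)=\min(a\lambda,1)$. The function $\mathcal Fk$ is a Schwartz function, and $1-\operatorname{Re}\mathcal Fk(\xi)\ge c\min(\|\xi\|,1)^2$. By (1.2), $1-\mathcal Fk$ vanishes to second order at the origin, and its imaginary part vanishes to third order. Average over $j$, using $a_j\ge a$ and (2.2). With $\rho=\rho(\|\xi\|)$, we obtain for every multi-index $\beta$

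$$\operatorname{Re}\Psi\ge c\rho^2,\qquad \|\xi\|^{|\beta|}|\partial^\beta\Psi|\le C_\beta\rho^2,\qquad \|\xi\|^{|\beta|}|\partial^\beta\operatorname{Im}\Psi|\le C_\beta\rho^3.\tag{2.7}$$

Consequently

$$M=1/\overline\Psi-1/\Psi=2i\operatorname{Im}\Psi/|\Psi|^2$$

is odd and purely imaginary, and $\|\xi\|^{|\beta|}|\partial^\beta M|\le C_\beta/\rho$.

Define real square integrable functions $r$ and $q$ by

$$r=F-K*F,\qquad \mathcal Fq=M\,\mathcal Fr=(\Psi/\overline\Psi-1)\,\mathcal F(F-1),$$

and put $g=F+q$. Taking Fourier transforms shows that $g-K^-*g=r$. Thus (2.6) becomes

$$\int g\,\mathcal LG=\int G\,[F(g-r)-g(F-r)]=\int Gqr.\tag{2.8}$$

We use an elementary consequence of integration by parts. Suppose a smooth function is supported in $c\lambda\le\|\xi\|\le C\lambda$, and its derivatives of each order $\beta$ are bounded by $C_\beta D\lambda^{-|\beta|}$. Then its inverse transform $\Gamma$ satisfies $|\Gamma(x)|\le CD\lambda^p(1+\lambda\|x\|)^{-p-2}$. Hence $\int|\Gamma|\le CD$ and, by (2.4),

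$$\iint|\Gamma(x-y)|\,|G(x)-G(y)|\,dx\,dy\le CD\,W_1(G)/\rho(\lambda).\tag{2.9}$$

Choose a smooth even $\phi$, supported in $1/2\le\|\xi\|\le2$, such that $\sum_\lambda\phi(\xi/\lambda)=1$ for $\xi\ne0$. Here $\lambda$ runs over the integer powers of 2. A subscript $\lambda$ will mean that the Fourier transform has been multiplied by $\phi(\xi/\lambda)$. The Hölder condition gives $\sup|(F-1)_\lambda|\le C\lambda^{-s}$. Writing $e_\lambda=\rho(\lambda)\lambda^{-s}$, we get from (2.7)

$$\sup|r_\lambda|\le C\rho(\lambda)e_\lambda,\qquad \sup|q_\lambda|\le Ce_\lambda,\qquad \sum_\lambda e_\lambda\le Ca^s.$$

The series for $r$ and $q$ thus converge uniformly. Moreover $\sup|q|\le Ca^s$, so that $c\le g\le C$.

Suppose that $\Lambda=\max(\lambda,\lambda')\ge8\min(\lambda,\lambda')$. The transform of $r_\lambda q_{\lambda'}$ is then supported in $\Lambda/4\le\|\xi\|\le3\Lambda$. Let $\mathcal F\Gamma$ be an even cutoff at scale $\Lambda$ which equals 1 there and vanishes near the origin. Since $\int\Gamma=0$, (2.9) gives

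$$\Big|\int Gr_\lambda q_{\lambda'}\Big|=\Big|\int(\Gamma*G)\,r_\lambda q_{\lambda'}\Big|\le C\frac{\rho(\lambda)}{\rho(\Lambda)}e_\lambda e_{\lambda'}W_1(G)\le Ce_\lambda e_{\lambda'}W_1(G).$$

Suppose instead that $1/4\le\lambda/\lambda'\le4$. Let $\mathcal F\Gamma$ be $M$ times an even cutoff at scale $\lambda$ which equals 1 on the supports of $\mathcal Fr_\lambda$ and $\mathcal Fr_{\lambda'}$. Then $q_\lambda=\Gamma*r_\lambda$ and $q_{\lambda'}=\Gamma*r_{\lambda'}$. Because $\Gamma$ is odd,

$$\int G\,(r_\lambda q_{\lambda'}+r_{\lambda'}q_\lambda)=\iint\Gamma(x-y)\,r_\lambda(x)\,r_{\lambda'}(y)\,[G(x)-G(y)]\,dx\,dy.$$

By (2.9) with $D=1/\rho(\lambda)$, this too is at most $Ce_\lambda e_{\lambda'}W_1(G)$ in absolute value. Summing over all pairs bounds (2.8) by $Ca^{2s}W_1(G)$. $\square$

LEMMA 3. *Let $u\ge0$ be a fixed continuous function of compact support, not identically zero, and put*

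$$\delta=\int_{\{u>0\}}\max(-\mathcal Lu,0).$$

*For every $\vartheta>0$ there is $c_\vartheta>0$ such that $\delta\ge c_\vartheta\,a\eta\exp(-\vartheta\eta/a)$ for all large $n$.*

PROOF. For $t\ge0$ put

$$u_t=(u-t)_+,\qquad V(t)=|\{u>t\}|,\qquad S(t)=W_1(u_t)+\delta/\eta .$$

Both $V$ and $S$ are nonincreasing. Choose $c_0>0$ with $c_0^p\sup k\,\sup F\le\frac12\inf F$, and define levels $t_1\ge t_2\ge\cdots$ by

$$t_i=\min\{t\ge0:V(t)\le(ic_0a)^p\}.$$

We first bound $S(t_1)$. On $A=\{u>t_1\}$ we have $\mathcal Lu_{t_1}\ge\mathcal Lu$. Integrating this over $A$ gives

$$\inf F\int u_{t_1}\le|A|\,\sup K\,\sup F\int u_{t_1}+\delta .$$

Since $\sup K\le a^{-p}\sup k$, the choice of $c_0$ yields $\int u_{t_1}\le C\delta$. As $W_1(u_{t_1})\le2\int u_{t_1}$, we obtain

$$S(t_1)\le C\delta/\eta.\tag{2.10}$$

Next we compare successive levels. Suppose that $d=t_i-t_{i+1}>0$. Let

$$\varphi(v)=\min\{(v-t_{i+1})_+/d,\,1\},\qquad \Phi(v)=\int_0^v\varphi,\qquad z=\varphi(u).$$

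Since $\varphi$ is nondecreasing with Lipschitz constant $1/d$,

$$\tfrac d2[\varphi(v')-\varphi(v)]^2\le\Phi(v')-\Phi(v)-\varphi(v)(v'-v).$$

Put $v=u(x)$ and $v'=u(y)$, multiply by $g(x)K(x-y)F(y)$, and integrate. Lemma 2 and the inequality $W_1(\Phi(u))\le W_1(u_{t_{i+1}})$ give

$$c\,d\,W_2(z)\le\int g\,\mathcal L\Phi(u)-\int gz\,\mathcal Lu\le C\eta\,S(t_{i+1}).\tag{2.11}$$

For $t_{i+1}\le t<t_i$ we have $(ic_0a)^p<V(t)\le((i+1)c_0a)^p$. Therefore $|\{0<z<1\}|\le Ci^{p-1}a^p$, while (2.5) gives

$$W_1(z)=\frac1d\int_{t_{i+1}}^{t_i}W_1(1_{\{u>t\}})\,dt\ge c\,i^{p-1}a^p.$$

Let $0<\tau<1$. If $0<|z(x)-z(y)|<\tau$, then $x$ or $y$ belongs to $\{0<z<1\}$. Hence

$$W_1(z)\le\tau^{-1}W_2(z)+2\tau\,|\{0<z<1\}|\le\tau^{-1}W_2(z)+C\tau W_1(z).$$

Taking $\tau$ small shows that $W_1(z)\le CW_2(z)$, uniformly in $i$.

Now $u_{t_{i+1}}=u_{t_i}+dz$, and both summands are nondecreasing functions of $u$. Thus $S(t_{i+1})-S(t_i)=d\,W_1(z)$, which is at most $C\eta S(t_{i+1})$ by (2.11). Since $\eta\to0$, there is a constant $C_1$ such that

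$$S(t_{i+1})\le e^{C_1\eta}S(t_i).\tag{2.12}$$

It remains to count the distinct levels. Let $T=\max u$ and $V_T=|\{u=T\}|$. Since $V(t)\downarrow V_T$ as $t\uparrow T$, we may fix $t^*\in[0,T)$ with

$$V(t^*)^{1/p}-V_T^{1/p}\le c_0\vartheta/C_1.$$

We have $t_i=T$ when $ic_0a<V_T^{1/p}$, and $t_i\le t^*$ when $ic_0a\ge V(t^*)^{1/p}$. So at most $\vartheta/(C_1a)+2$ strict decreases lead from $t_1$ to a level not exceeding $t^*$. By (2.10) and (2.12),

$$W_1(u_{t^*})\le S(t^*)\le Ce^{\vartheta\eta/a}\,\delta/\eta .$$

Finally, (2.4) with a fixed $h$ longer than the diameter of the support of $u$ gives $W_1(u_{t^*})\ge ca\int u_{t^*}$. The last integral is positive and does not depend on $n$. $\square$

LEMMA 4. *Assume (1.6) and that $m$ is bounded on $B$. Let $B'$ be a compact set of positive measure in the interior of $B$. Then*

$$R_n\ge c(na^p)^{-1/2},\tag{2.13}$$

$$\int_{B'}|b_n|\le CR_n+C\exp(-cna^p).\tag{2.14}$$

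PROOF. There is a fixed $j_0$ such that $k_{a_j}(x-\cdot)$ is supported in $B$ for all $x\in B'$ and $j>j_0$. Hence $E\hat f\le D$ on $B'$, for some constant $D$. Also $\zeta_j\le1/\tau$, where $\tau=na^p/\sup k\to\infty$.

Fix $x\in B'$ and condition on $X_1,\dots,X_n$. Any integrable variable $U$ satisfies $E|U|\ge\frac12E|U-EU|$. This fact, the Marcinkiewicz–Zygmund inequality for first moments, Jensen's inequality and (1.6) give

$$E\big(|\hat m(x)-m(x)|\bigm|X_1,\dots,X_n\big)\ge c\,T^{1/2}/\hat f(x),\qquad T=\sum_{n/2<j\le n}\zeta_j^2 .$$

By Lemma A, $ET\ge c/(na^p)$. Moreover $\operatorname{Var}T\le\tau^{-2}ET=o((ET)^2)$. With probability at least $1/3$ we therefore have both $T\ge ET/2$ and $\hat f(x)\le2D$. Integration over $B'$ proves (2.13).

Since $e^v\le1+2v$ on $[0,1]$, we have $Ee^{\tau\hat f(x)}\le e^{2\tau D}$. Thus $P(\hat f(x)>2D+1)\le e^{-\tau}$. The event $\{\hat f(x)>2D+2\}$ is contained in $\{\hat f(x)-\zeta_j>2D+1\}$, which is independent of $(X_j,Y_j)$ and has probability at most $e^{-\tau}$. Hence

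$$|b_n(x)|\le E|N(x)|\le(2D+2)\,E|\hat m(x)-m(x)|+e^{-\tau}\sum_{j=1}^nE\,\zeta_j(|Y_j|+|m(x)|).$$

Integrating, and using $\int\zeta_j\,dx=1/n$, we obtain (2.14). $\square$

**THEOREM 1.** *Assume (1.1)–(1.4), (1.6) and (1.7).*

*(i) If $k$ is even, or if $f$ is Hölder continuous of order $1/2$ on $B$, then*

$$\liminf_{n\to\infty}n^{2/(p+4)}R_n>0.$$

*(ii) If $f$ is Hölder continuous of order $s\in(0,1/2)$ on $B$, then*

$$n^{1/2}(\log n)^{-p/(2-4s)}R_n\to\infty .$$

*Both statements hold for $m_n$, without Condition (1.4).*

PROOF. If $\gamma>1/(p+4)$, both statements follow from (2.13). Otherwise $\gamma\le1/5$, and (2.2) holds by Lemma A.

Extend the restriction of $f$ to $B$ to a function $F$ as in case (a) or (b). For instance, take $F=\chi\cdot(f\circ\pi)+1-\chi$, where $\pi$ is the nearest point projection onto $B$ and $\chi$ is a smooth cutoff equal to 1 on $B$. Choose $t$ strictly between $\max_{\partial B}m$ and $\max_Bm$, and put $u=(m-t)_+1_B$. Then $u$ is continuous, and its support $B'$ lies in the interior of $B$.

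If $u(x)>0$ and $y\in B$, then $m(y)-m(x)\le u(y)-u(x)$. The indices $j\le j_0$ contribute $O(1/n)$ to (2.1) and to (2.3), because $E|Y|<\infty$. Thus $b_n\le\mathcal Lu+C/n$ on $\{u>0\}$. Lemma 3 and (2.14) now give, for every $\vartheta>0$,

$$R_n+n^{-1}+\exp(-cna^p)\ge c_\vartheta\,a\eta\exp(-\vartheta\eta/a).\tag{2.15}$$

In (i) we have $\eta=a$. Suppose that $R_n=o(n^{-2/(p+4)})$ along a subsequence. By (2.13), $n^{1/(p+4)}a\to\infty$ along it. The left side of (2.15) is then $o(n^{-2/(p+4)})$, whereas the right side is $ca^2$. This is a contradiction.

In (ii) we have $\eta=a^{2s}$. Suppose that $R_n=O(r_n(s))$ along a subsequence. By (2.13), $a^{2s-1}\le C_2\log n$ along it, for some $C_2$. With $\vartheta=1/(4C_2)$, the right side of (2.15) is at least $n^{-1/4+o(1)}$. The left side is at most $n^{-1/2+o(1)}$, again a contradiction. $\square$

## 3. Sharpness of the lower bound for asymmetric kernels.

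We now construct distributions for which the bias is negligible along a subsequence (Theorem 2), and deduce that (1.8) is sharp (Theorem 3). Through Theorem 2 we assume (1.9), fix $s\in(0,1/2)$, and suppose that

$$\gamma\le1/(p+4)\qquad\text{and}\qquad a_n^{1-2s}\log n\to0.\tag{3.1}$$

For example, $a_n=n^{-\gamma}$ is allowed whenever $0<\gamma\le1/(p+4)$.

The first $n_0=[n^{1/4}]$ observations will be set aside. Put

$$K^\circ=\frac1{n-n_0}\sum_{n_0<j\le n}k_{a_j},\qquad \kappa_n(u)=a^pK^\circ(au),\qquad \psi_n=1-\mathcal F\kappa_n .$$

The *pdf* $\kappa_n$ has mean zero and, by Lemma A, bounded second moments. By (3.1), the support of $K^\circ$ has radius $O(a_{n_0})=o(1/\log n)$. At each $\xi\ne0$, bounded convergence gives $\psi_n\to\psi$ and $\nabla\psi_n\to\nabla\psi$, where

$$\psi(\xi)=1-\int_0^1\mathcal Fk(t^{-\gamma}\xi)\,dt.$$

The function $\psi$ is smooth off the origin, tends to 1 at infinity, and satisfies $\operatorname{Re}\psi(\xi)\ge c\min(\|\xi\|,1)^2$. For $\xi\ne0$ define

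$$H(\xi)=\operatorname{Im}\frac1{\psi(\xi)},\qquad d(\xi)=\tfrac12|\psi(\xi)|^2\,\nabla H(\xi).\tag{3.2}$$

Note that $d(-\xi)=d(\xi)$. Lemma 6 will identify $d(\xi)$ as the drift caused by a ripple of frequency $\xi/a$ in the design density. We first show that every direction is available.

LEMMA 5. *Every vector of $R^p$ is a finite combination, with nonnegative coefficients, of vectors $d(\xi)$.*

PROOF. Otherwise the convex cone generated by these vectors lies in a closed half-space. There is then $e\ne0$ with $e\cdot\nabla H\ge0$ off the origin. Recall that $H\to0$ at infinity.

If $p\ge2$, then $H$ is monotone on each line parallel to $e$ which misses the origin, and tends to zero at both ends. It vanishes on these lines, and by continuity everywhere.

If $p=1$, then (1.2) and (1.9) give $|\operatorname{Im}\mathcal Fk(\xi)|\le C|\xi|^{9/2}$. Since $9\gamma/2<1$, the same bound holds for $\operatorname{Im}\psi$, and so $H(\xi)\to0$ as $\xi\to0$. Being monotone on each half-line, $H$ again vanishes.

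In both cases $\psi$ is real. Hence, for all $T>0$,

$$\int_0^T\operatorname{Im}\mathcal Fk(t^{-\gamma}\xi)\,dt=-T\operatorname{Im}\psi(T^{-\gamma}\xi)=0.$$

Differentiation at $T=1$ shows that $\mathcal Fk$ is real. Then $k$ is even, contrary to (1.9). $\square$

Let $e_1,\dots,e_p$ be the coordinate vectors. By Lemma 5 there are nonzero $\xi_1,\dots,\xi_J$, with $\xi_l\ne\pm\xi_{l'}$ for $l\ne l'$, and numbers $c^\pm_{l\nu}\ge0$ such that $\pm e_\nu=\sum_lc^\pm_{l\nu}d(\xi_l)$. For a fixed $\ell>0$ define

$$\beta_l(x)=\Big\{\sum_{\nu=1}^p\big[c^+_{l\nu}\cos^2(\pi x_\nu/\ell)+c^-_{l\nu}\sin^2(\pi x_\nu/\ell)\big]\Big\}^{1/2}.$$

Each $\beta_l$ is the Euclidean norm of a vector of bounded Lipschitz functions, and so is itself bounded and Lipschitz. Moreover,

$$\sum_l\beta_l(x)^2d(\xi_l)=v(x),\qquad\text{where}\quad v_\nu(x)=\cos(2\pi x_\nu/\ell).\tag{3.3}$$

Let $f_0$ be a Lipschitz function on $R^p$ lying between two positive constants. Put $\varepsilon=(a^{1+2s}\log n)^{1/4}$, so that by (3.1)

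$$\varepsilon=o(a^s),\qquad a\log n=o(\varepsilon^2).\tag{3.4}$$

We perturb $f_0$ to

$$F(x)=f_0(x)\,[1+\varepsilon w(x,x/a)],\qquad w(x,z)=\sum_l\beta_l(x)\cos(\xi_l\cdot z).\tag{3.5}$$

The Hölder norm of order $s$ of $F-f_0$ is $O(\varepsilon a^{-s})=o(1)$. From now on $\mathcal L$ denotes the operator (2.3) formed with this $F$ and with $K^\circ$ in place of $K$.

LEMMA 6. *There are maps $\Theta=\Theta^{(n)}:R^p\to R^p$, with bounded Lipschitz constants, such that uniformly in $x$*

$$\Theta(x)=x+O(a\varepsilon),\qquad \mathcal L\Theta(x)=a\varepsilon^2f_0(x)\,[v(x)+o(1)].$$

PROOF. We take

$$\Theta(x)=x+a\varepsilon\chi_1(x,x/a)+a\varepsilon^2\chi_2(x,x/a).$$

Here $\chi_1(x,z)$ and $\chi_2(x,z)$ will be vector-valued trigonometric polynomials in $z$ with fixed frequencies. Their coefficients will be bounded and Lipschitz in $x$, uniformly in $n$. This gives all the assertions except the formula for $\mathcal L\Theta$.

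In (2.3) put $y=x-au$ and $z=x/a$. Replace $y$ by $x$ in $f_0$ and in the first arguments of $w,\chi_1,\chi_2$. The resulting error is at most $Ca^2\int(\|u\|+\|u\|^2)\kappa_n(u)\,du=O(a^2)$. Suppress the first argument, and write $\Delta\chi=\chi(z-u)-\chi(z)$. Then

$$\mathcal L\Theta=af_0\int\kappa_n(u)\,[1+\varepsilon w(z-u)]\,[-u+\varepsilon\Delta\chi_1+\varepsilon^2\Delta\chi_2]\,du+O(a^2).\tag{3.6}$$

Expand the integral in powers of $\varepsilon$. The term free of $\varepsilon$ vanishes by (1.2). The coefficient of $\varepsilon$ is

$$\kappa_n*\chi_1-\chi_1-\int u\,\kappa_n(u)\,w(z-u)\,du .$$

Since $\int u\,\kappa_n(u)e^{-i\xi\cdot u}du=-i\nabla\psi_n(\xi)$, this coefficient vanishes for

$$\chi_1=\sum_l\beta_l\operatorname{Re}\Big[i\,\frac{\nabla\psi_n(\xi_l)}{\psi_n(\xi_l)}\,e^{i\xi_l\cdot z}\Big].$$

The coefficient of $\varepsilon^2$ is $\kappa_n*\chi_2-\chi_2+D$, where

$$D=\kappa_n*(w\chi_1)-\chi_1\,(\kappa_n*w)$$

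is a trigonometric polynomial with frequencies $\pm\xi_l\pm\xi_{l'}$. Its constant term $D_0$ is the same as that of $\chi_1(w-\kappa_n*w)$. Since $w-\kappa_n*w=\sum_l\beta_l\operatorname{Re}[\psi_n(\xi_l)e^{i\xi_l\cdot z}]$, we find

$$D_0=\frac12\sum_l\beta_l^2\operatorname{Re}\Big[i\,\frac{\overline{\psi_n}\,\nabla\psi_n}{\psi_n}\Big](\xi_l)=\frac12\sum_l\beta_l^2\Big[|\psi_n|^2\,\nabla\operatorname{Im}\frac1{\psi_n}\Big](\xi_l).$$

By (3.2) and (3.3), $D_0=v(x)+o(1)$ uniformly in $x$.

Obtain $\chi_2$ from $D-D_0$ by dividing the coefficient at each frequency $\xi$ by $\psi_n(\xi)$. Only finitely many fixed nonzero frequencies occur, so the divisors stay away from zero. With this choice the coefficient of $\varepsilon^2$ equals $D_0$. The remaining terms of (3.6) are $O(a\varepsilon^3+a^2)$, which is $o(a\varepsilon^2)$ by (3.4). $\square$

LEMMA 7. *Let $m_0$ be bounded and uniformly continuous on $R^p$. There are continuous functions $m^{(n)}$, with $\sup|m^{(n)}|\le\sup|m_0|$, such that $\sup|\mathcal Lm^{(n)}|\le C/n$ and*

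$$\sup|m^{(n)}-m_0|\le\sup_{\|x-y\|\le2\ell\sqrt p}|m_0(x)-m_0(y)|+C/n.$$

PROOF. Let $P$ be the Markov operator given by $PG=K^\circ*(FG)/(K^\circ*F)$. Then $\mathcal LG=(K^\circ*F)(PG-G)$. Put

$$m^{(n)}=\frac1n\sum_{j=0}^{n-1}P^jm_0 .$$

This function is continuous and bounded by $\sup|m_0|$. Also $Pm^{(n)}-m^{(n)}=(P^nm_0-m_0)/n$, which gives the bound on $\mathcal Lm^{(n)}$. The last assertion will follow if, for all $x$, all $j\le n$ and all $\nu$,

$$P^j\big(x,\{y:|y_\nu-x_\nu|>2\ell\}\big)\le24/n.\tag{3.7}$$

Choose $b\in[x_\nu,x_\nu+\ell)$ so that $v_\nu\le-1/2$ on the slab $b\le y_\nu\le b+\ell/3$. Put

$$\mu=6\ell^{-1}\log n,\qquad U(y)=\exp\{\mu(\Theta_\nu(y)-b)\}.$$

The support of $K^\circ$ has radius $o(1/\log n)$, so one step of the chain changes $\mu\Theta_\nu$ by $o(1)$, uniformly. We use $e^t\le1+t+t^2$ for $|t|\le1$, Lemma 6 and (3.4). On the slab they give

$$\mathcal LU\le U\,[\mu\,\mathcal L\Theta_\nu+C\mu^2a^2]\le U\mu a\,[-c\varepsilon^2+C\mu a]\le0,$$

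that is, $PU\le U$. Where $y_\nu\le b$ we have $U\le2$ and $PU\le4$. Where $y_\nu\ge b+\ell/3$ we have $U\ge n^2/2$.

Consequently $\bar U=\min(U,n^2/2)$ satisfies $P\bar U\le\bar U+4$ everywhere, and so $P^j\bar U(x)\le2+4j$. By Markov's inequality,

$$P^j\big(x,\{y:y_\nu>x_\nu+2\ell\}\big)\le\frac{2+4n}{n^2/2}\le\frac{12}n .$$

For the other direction, use $-\Theta_\nu$ and a slab on which $v_\nu\ge1/2$. This proves (3.7). $\square$

We now specify the distributions. Let $Q=[-1,2]^p$, and let $\mathcal H^s$ be the closure of the Lipschitz functions on $Q$ in the Hölder norm of order $s$. Put

$$\mathcal M_s=\Big\{(f,m)\in\mathcal H^s\times C(Q):\ \min_Qf>0,\ \int_Qf=1\Big\},$$

where $C(Q)$ carries the supremum norm. This is an open subset of a closed affine subspace of a Banach space, and hence a Baire space. To each pair $(f,m)$ corresponds the model

$$X\ \text{has pdf } f\ \text{on }Q,\qquad Y=m(X)+Z,\tag{3.8}$$

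where $Z$ is independent of $X$, $EZ=0$ and $0<\sigma^2=EZ^2<\infty$. Condition (1.6) holds for every pair. Condition (1.7) holds on a nonempty open set of pairs.

LEMMA 8. *In the model (3.8),*

$$R_n\le C\sup_B|b_n|+C(na^p)^{-1/2}.$$

*At any finite number of distinct points $x\in B$, the variables $(na^p)^{1/2}[N(x)-b_n(x)]$ are asymptotically independent and normal, with mean zero and variances $\alpha\sigma^2f(x)\int k^2$.*

PROOF. Uniformly on $B$, we have $E\hat f\to f$, and the variances of $N$ and $\hat f$ are $O((na^p)^{-1})$. Conditioning on the $X_j$ shows that $E(\hat m-m)^2\le C$. The first assertion therefore follows from Schwarz's inequality and the identity

$$(E\hat f)(\hat m-m)=N+(E\hat f-\hat f)(\hat m-m).$$

As $j\to\infty$,

$$E\,\zeta_j^2[Y_j-m(x)]^2=n^{-2}a_j^{-p}\Big[\sigma^2f(x)\int k^2+o(1)\Big],$$

and each summand of $N(x)$ has mean $O(1/n)$. With (1.4) this gives the stated variances. The kernels centered at two distinct points have disjoint supports for all but boundedly many $j$, so $\operatorname{cov}[N(x),N(x')]=O(1/n)$.

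After multiplication by $(na^p)^{1/2}$, the $j$-th summand is at most $C(1+|Z_j|)(na^p)^{-1/2}$ in absolute value. The Lindeberg sum at level $t>0$ is thus at most

$$C\,E\big[(1+|Z|)^2;\ 1+|Z|>ct(na^p)^{1/2}\big]+o(1),$$

which tends to zero. $\square$

**THEOREM 2.** *Let $0<s<1/2$, and assume (1.1)–(1.4), (1.9) and (3.1). There is a dense $G_\delta$ subset of $\mathcal M_s$ such that each of its pairs $(f,m)$ has an infinite set of sample sizes along which, in the model (3.8),*

$$\sup_B|b_n|<n^{-2/3}\qquad\text{and}\qquad R_n=O\big((na_n^p)^{-1/2}\big).$$

*Along the same set, for any distinct points $x^{(1)},\dots,x^{(q)}$ of $B$, the vector*

$$(na_n^p)^{1/2}\big[\hat m(x^{(1)})-m(x^{(1)}),\dots,\hat m(x^{(q)})-m(x^{(q)})\big]$$

*is asymptotically normal, with mean zero and diagonal covariance matrix having entries $\alpha\sigma^2\int k^2/f(x^{(i)})$. The same holds for $m_n$, with $\alpha=1$, without (1.4) or the restriction on $\gamma$.*

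PROOF. Let $\mathcal O_{n_1}$ be the set of pairs for which $\sup_B|b_n|<n^{-2/3}$ for at least one $n\ge n_1$. It is open by (2.1). We show that it is dense.

It suffices to approximate a pair $(f_0,m_0)$ with $f_0$ Lipschitz. Extend both functions to $R^p$ by composing them with the nearest point projection onto $Q$. Fix $\ell$ so small that the oscillation of $m_0$ appearing in Lemma 7 is less than half the desired accuracy. Let $f^{(n)}$ be the restriction of (3.5) to $Q$, divided by $\int_QF$. Then $f^{(n)}\to f_0$ in $\mathcal H^s$. For large $n$, the pair $(f^{(n)},m^{(n)})$ is therefore within the desired accuracy of $(f_0,m_0)$.

For $x\in B$ the function $K^\circ(x-\cdot)$ is supported in $Q$. Each of the first $n_0$ observations contributes $O(1/n)$ to (2.1). For this pair, therefore, uniformly on $B$,

$$b_n=\frac{1-n_0/n}{\int_QF}\,\mathcal Lm^{(n)}+O(n_0/n)=O(n^{-3/4}).$$

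So the pair belongs to $\mathcal O_{n_1}$ when $n$ is large.

By Baire's theorem $\bigcap_{n_1}\mathcal O_{n_1}$ is a dense $G_\delta$. Each of its pairs satisfies $\sup_B|b_n|<n^{-2/3}$ for infinitely many $n$. Along these $n$ we have $(na^p)^{1/2}\sup_B|b_n|\to0$. Since $\hat f(x)\to f(x)$ in probability, Lemma 8 and Slutsky's lemma give the remaining assertions. $\square$

**THEOREM 3.** *Let $k$ satisfy (1.1), (1.2) and (1.9), let $0<s<1/2$, and let $\omega_n\to\infty$. There exist bandwidths satisfying (1.3) and (1.4), and a distribution satisfying (1.6) and (1.7) with $f$ Hölder continuous of order $s$ on $B$, such that*

$$\liminf_{n\to\infty}\frac{R_n}{\omega_n\,n^{-1/2}(\log n)^{p/(2-4s)}}=0.$$

*The same is true for $m_n$.*

PROOF. Choose a nondecreasing slowly varying sequence $L_n\to\infty$ with $L_n^{p/2}=o(\omega_n)$, and put

$$a_n=L_n^{-1}[\log(n+1)]^{-1/(1-2s)}.$$

Conditions (1.3), (1.4) and (3.1) hold, with $\gamma=0$. The dense set in Theorem 2 meets the open set on which (1.7) holds. For a pair in the intersection, along a subsequence,

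$$R_n=O\big((na_n^p)^{-1/2}\big)=O\big(L_n^{p/2}r_n(s)\big)=o\big(\omega_nr_n(s)\big).\qquad\square$$

REMARKS. 1. The order in Theorem 1 (i) is attained, as is well known. In (3.8) take $f$ constant, $m$ smooth with a peak, and $a_n=n^{-1/(p+4)}$. Taylor's formula, (1.2) and Lemma A give $\sup_B|b_n|=O(a_n^2)$. Lemma 8, whose proof does not use (1.9), then gives $R_n=O(n^{-2/(p+4)})$.

2. Theorem 2 gives, along a subsequence, a normal limit centered at $m$ for bandwidths that violate the condition $na_n^{p+4}\to0$ of Ahmad and Lin. The factor $\alpha$ in the variance is absent from the statement of their Theorem 5, but agrees with their formula (2.6).

3. Let $p\ge2$ and $0<s<1/2$, and let $k$ satisfy (1.1) and (1.2). Theorems 1 and 3 together characterize the even kernels. The bound $\liminf n^{2/(p+4)}R_n>0$ holds for all bandwidths and distributions admitted in Theorem 1 (ii) if and only if $k$ is even.

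4. Two questions are not settled here. First, for $p=1$ the third moment condition is used only in Lemma 5, whose conclusion holds whenever $H$ is not monotone on $(0,\infty)$. We do not know the best rate when $H$ is monotone. Second, the examples come from a category argument, and fast convergence is proved for them only along subsequences. This suffices for the sharpness of Theorem 1 (ii), but we do not know whether (1.6) and (1.7) permit $R_n=o(n^{-2/(p+4)})$ along the whole sequence.
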